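# Nearly Tight Cubic Bounds for Exact LP Formulations of Unsplittable Flow Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each task of the *Unsplittable Flow Problem on a Path* (UFPP) defines a rectangle below the capacity curve, and a dynamic program finds a most profitable set of disjoint rectangles. Anagnostopoulos et al. [IPCO 2013] embedded this dynamic program into a linear program and obtained a relaxation of UFPP with constant integrality gap. We ask whether the embedded part can be replaced by a much smaller LP of the same strength. As usual, the constraints may not depend on the profits.

We show that the convex hull of the independent sets of $n$ such rectangles has an extended formulation of size $O(n^3)$, and that size $n^{3-o(1)}$ is necessary in the worst case. The lower bound is unconditional and holds for increasing capacities. More generally, for $1/n\le\varepsilon\le1$, integrality gap $1+\varepsilon$ for this polytope requires size $n^{1-o(1)}/\varepsilon^2$ in the worst case.

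The bound $n^{3-o(1)}$ also applies to exact descriptions of the above UFPP relaxation, to exact semidefinite formulations with blocks of order $o(\log n)$, and to exact dynamic programs whose structure is independent of the profits.

## 1 Introduction

An instance of the *Unsplittable Flow Problem on a Path* (UFPP) consists of a path with edge capacities $u_e$ and a set $\mathcal T$ of $n$ tasks. We identify the vertices with consecutive integers. Task $T_i$ uses the edges between two vertices $s_i<t_i$, and it has a demand $d_i$ and a weight $w_i\ge0$. One looks for a set of tasks of maximum weight whose demands respect all capacities.

Let $b_i$ be the smallest capacity on the path of $T_i$, and assume $0<d_i\le b_i$. The task is *large* if $d_i>b_i/2$. Following Bonsma et al. [4], we associate with $T_i$ the open rectangle
$$R_i:=(s_i,t_i)\times(\ell_i,b_i),\qquad \ell_i:=b_i-d_i .$$
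A set of tasks is *independent* if its rectangles are pairwise disjoint. Independent sets are feasible, every feasible set of large tasks is a union of four independent sets, and an independent set of maximum weight can be found by a dynamic program (DP) in time $O(n^4)$ [4]. We study the polytope
$$P(\mathcal T):=\operatorname{conv}\{\chi^I: I\subseteq\mathcal T\text{ independent}\}.$$

The natural LP for UFPP has integrality gap $\Omega(n)$. Anagnostopoulos, Grandoni, Leonardi and Wiese [2] converted the DP of [4] into an extended formulation of $P(\mathcal T_{\rm large})$, where $\mathcal T_{\rm large}$ is the set of large tasks. They added four copies of it to the natural LP. The projection of the result to the task variables is
$$Q(\mathcal T):=\Big\{x\in[0,1]^n:\ \sum_{T_i\text{ uses }e}d_ix_i\le u_e\ \ \forall e;\quad x|_{\mathcal T_{\rm large}}\in4P(\mathcal T_{\rm large})\Big\},$$
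and its integrality gap is constant.

The price is one variable for each transition of the DP. This matters, since the purpose of the relaxation is to be handed to an integer programming solver. It is not clear that the price has to be paid. An LP need not imitate a DP, and these rectangles are described by only $O(n)$ numbers. How small can an LP be that does the job of the embedded dynamic program?

### 1.1 Our Contribution

We answer this question up to a factor $n^{o(1)}$. Throughout, the constraints of a formulation may depend arbitrarily on the paths, demands and capacities, but not on the weights. All lower bounds refer to worst-case instances.

*Exact formulations.* The polytope $P(\mathcal T)$ always has an extended formulation of size $O(n^3)$ (see Section 2). Our main result is that size
$$n^3\big/2^{O(\sqrt{\log n\log\log n})}$$
is necessary, even for increasing capacities (see Sections 3 and 4). Thus embedding a suitable DP is essentially the best way to describe this polytope. We are not aware of any earlier superlinear lower bound for it.

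*Size versus integrality gap.* For $1/n\le\varepsilon\le1$, a formulation for $P(\mathcal T)$ with integrality gap $1+\varepsilon$ needs size $n^{1-o(1)}/\varepsilon^2$. In particular, allowing gap $1+1/n$ does not lower the exponent. We do not know whether the trade-off is tight for larger $\varepsilon$, and for constant $\varepsilon$ it gives nothing superlinear.

*Consequences.* The exponent for exact formulations of the relaxation $Q(\mathcal T)$ is also three. Exact semidefinite formulations of $P(\mathcal T)$ with blocks of order $o(\log n)$ need $n^{3-o(1)}$ blocks. Exact DPs whose structure is independent of the weights need $n^{3-o(1)}$ transitions (see Section 5). The last statement contradicts the quadratic recurrence given in [8] for rectangles touching a diagonal. We locate the faulty step and give six rectangles on which that recurrence fails.

The lower bound has two ingredients. The first is a family of about $q^{k+1}$ rectangles whose best independent sets encode three words of $k$ digits in base $q$. Every pair of the $3k$ digits can be read from a single selected rectangle. The second is a sunflower argument. It shows that optimizing over all pairwise interactions of $3k$ digits takes nearly $q^{3k}$ inequalities, and that this cost adds up over disjoint copies.

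### 1.2 Preliminaries and Related Work

A *formulation* for a polytope $P\subseteq\mathbb R^n_{\ge0}$ is a system of linear equations and inequalities, in $x$ and possibly further variables, whose projection $P'$ to $x$ contains $P$. Its *size* is the number of inequalities. It is *exact* if $P'=P$. It has *integrality gap* at most $1+\varepsilon$ if $\max_{P'}w\cdot x\le(1+\varepsilon)\max_Pw\cdot x$ for all $w\ge0$.

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. The following lemma is the easy direction of the factorization theorem [23, 6]. It holds because, by LP duality, the slack of a valid inequality is a nonnegative combination of the constant 1 and the slacks of the system.

**Lemma 1.** *Consider a formulation of size $R$ with projection $P'$, inequalities $w^i\cdot x\le\beta_i$ valid for $P'$, and points $x^j\in P'$. The matrix $(\beta_i-w^i\cdot x^j)_{i,j}$ has nonnegative rank at most $R+1$.*

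A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *core*. Removing the core from the members leaves the *petals*.

**Lemma 2 ([9]).** *Every family of more than $K!\,(\theta-1)^K$ sets of size $K$ contains a sunflower with $\theta$ members.*

UFPP itself now has a PTAS [15]. The LP with one constraint per point was recently shown to have constant integrality gap for arbitrary rectangles; see [24], which attributes the weighted case to Gajjala, Raman and Ray. Hence some constant gap for $P(\mathcal T)$ is attained with size $O(n^2)$.

For increasing capacities, our rectangles are equivalent to the point-interval pairs of Lubiw [19], who gave a cubic DP. Their intersection graphs are called hook graphs or max point-tolerance graphs [7]. Keil et al. [16] gave a cubic algorithm for independent sets of outerstrings, so cubic running time is not new in itself. Section 2 supplies a short recurrence for arbitrary capacities in the form needed for the embedding. For outerstrings, a nearly quadratic lower bound on running time is known under SETH [5].

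Lower bounds showing that DP-based approaches are nearly optimal are known in terms of treewidth, for extended formulations [10] and for DPs [17]. Independent sets of size $k^2$ in general graphs need formulations of size $n^{\Omega(k)}$ [13]. These results leave constant factors in the exponent open, whereas here that constant is the question.

Several ideas in our proofs come from elsewhere. Splitting the digits into three groups that meet pairwise follows clique reductions such as [1]. Our layout builds on the representation of outerplanar graphs by hooks [7]. The matrix in Section 4 is a lopsided version of the shifted unique disjointness matrix [12, 6]. Lee et al. [18] bound the nonnegative rank of closely related pattern matrices with nearly tight exponent. We give a direct proof that also handles many copies, using the hyperplane separation method (see [22]) and sunflowers in the spirit of Razborov [21].

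## 2 An Exact Formulation of Cubic Size

We use the following notion of dynamic program, as in [2, 20]. There is a finite set of *states*, one of which is the start state. Each state has a set of *choices*. A choice selects some tasks and has a list of child states, and the child relation is acyclic. A *derivation* from a state picks one of its choices and continues recursively from every child. The value of the DP is the largest total weight selected by a derivation from the start state. We call the DP *oblivious* to stress that the states and choices do not depend on the weights.

Introduce a variable $\lambda_C\ge0$ for each choice $C$, and for each state $\sigma$ the equation
$$\sum_{C\text{ choice of }\sigma}\lambda_C=[\sigma\text{ is the start state}]+\sum_{C:\ \sigma\text{ is a child of }C}\lambda_C, \tag{1}$$
where repeated children are counted with multiplicity.

**Lemma 3 ([20, 2]).** *The nonnegative solutions of (1) form the convex hull of the vectors that count how often each choice is used in a derivation from the start state.*

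For each task fix an edge of capacity $b_i$ on its path, and let $p_i$ be the midpoint of that edge. Number the tasks so that $p_1\le\dots\le p_n$, and identify them with their indices. The *shadow* of task $i$ is $D_i:=(s_i,t_i)\times(-\infty,b_i)$. Add dummy indices $0$ and $n+1$ with $b_0=b_{n+1}=0$ and empty shadows. For distinct tasks $f,g$ we have two facts.

- **(F1)** If $R_f\cap D_g=\emptyset$, then $R_f$ lies to the left of $p_g$ when $f<g$, and to the right of $p_g$ when $f>g$. Indeed, $p_g\in(s_f,t_f)$ would give $b_f\le b_g$, and then $R_f$ would meet $D_g$.
- **(F2)** If $R_f$ meets $D_g$ but not $R_g$, then $b_f\le\ell_g$.

Consider triples $(i,j,y)$ with $0\le i<j\le n+1$, $y\in\{b_0,\dots,b_n\}$ and $\min\{b_i,b_j\}\le y$. An index $g$ is *low* if $i<g<j$ and $b_g\le y$. The triple is a *state* if $y\in\{b_i,b_j\}$ or if there is no low index. If there is no low index and $b_i\le y$, then $i$ is determined by $(j,y)$, and symmetrically if $b_j\le y$. Hence there are $O(n^2)$ states. Define
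$$Z(i,j,y):=\{g:\ i<g<j,\ \ \ell_g\ge y,\ \ R_g\cap(D_i\cup D_j)=\emptyset\}.$$
A task with $\ell_g\ge y$ automatically avoids every shadow of height at most $y$. The start state is $(0,n+1,0)$, for which $Z$ contains all tasks.

A state with low indices $g_1<\dots<g_r$ has one choice:

- *Split.* The children are $(i,g_1,y),(g_1,g_2,y),\dots,(g_r,j,y)$.

For a state without low indices we assume $b_i\le y$; otherwise exchange left and right. Its choices are:

- *Stop.* There are no children.
- *Raise*, if $b_j>y$. The child is $(i,j,b_j)$.
- *Select* a task $g\in Z(i,j,y)$, provided that $b_j\le y$ or $\ell_g<b_j$. The children are $(i,g,y)$ and $(g,j,y')$, where $y':=\max\{y,\min\{b_g,b_j\}\}$.

All these children are states. Each has a smaller difference of indices than its parent, or the same indices and a larger height. So the DP is acyclic.

**Lemma 4.** *The sets selected by derivations from a state $\sigma$ are exactly the independent subsets of $Z(\sigma)$. No derivation selects a task twice.*

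*Proof.* The second claim holds because the selected task and the children of a choice occupy disjoint index ranges. We prove the first by induction. Let $\sigma=(i,j,y)$.

Suppose that $\sigma$ has low indices. None of them is in $Z(\sigma)$, and each task of $Z(\sigma)$ belongs to the set $Z$ of some child. The tasks of the children avoid the shadows of all low indices. By (F1), tasks of different children are separated by a vertical line through some $p_{g_\alpha}$. It remains to check that they all avoid $D_j$, the case of $D_i$ being symmetric. This is clear for the last child, and also if $b_j\le y$. Otherwise $b_j>b_{g_r}$, so $D_j$ lies to the right of $p_{g_r}$, while the tasks of the other children lie to its left.

Now suppose that there is no low index and $b_i\le y$. *Stop* and *Raise* produce only independent subsets of $Z(\sigma)$. If $g$ is selected, the tasks of the two children avoid $D_g\supseteq R_g$ and lie on opposite sides of $p_g$. They avoid $D_i$, and those of the right child avoid $D_j$. For the left child we only need to consider $b_j>y$. Then $\ell_g<b_j$ and $R_g\cap D_j=\emptyset$, so $p_g<t_g\le s_j$, and these tasks avoid $D_j$ too.

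Conversely, let $I\subseteq Z(\sigma)$ be independent and nonempty. If no member of $I$ may be selected, then $b_j>y$ and $I\subseteq Z(i,j,b_j)$, so we use *Raise*. Otherwise, call a member *exposed* if no other member meets its shadow. A member with the lowest bottom side may be selected, and it is exposed by (F2). Let $g$ be the largest exposed member that may be selected. The members $f<g$ belong to $Z(i,g,y)$.

We claim that the members $f>g$ satisfy $\ell_f\ge y'$, and hence belong to $Z(g,j,y')$. If not, take a violating member $f$ with $\ell_f$ smallest. Then $\ell_f<\min\{b_g,b_j\}$, so $f$ may be selected and is therefore not exposed. Some other member $f'$ meets $D_f$, and $b_{f'}\le\ell_f$ by (F2). We have $f'\ne g$ because $b_g>\ell_f$, and $f'>g$ would contradict the choice of $f$. So $f'<g<f$. But then (F1) places $R_{f'}$ and $D_f$ on opposite sides of $p_g$, a contradiction. ∎

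Each state has $O(n)$ choices with $O(n)$ children in total. Add to (1) the equations $x_g=\sum_{C\text{ selects }g}\lambda_C$. Lemmas 3 and 4 give the upper bound.

**Theorem 1.** *For every UFPP instance with $n$ tasks, $P(\mathcal T)$ has an exact formulation with $O(n^3)$ variables, constraints and nonzero coefficients.*

## 3 Encoding Words by Rectangles

A *hook* is a triple of integers $0\le\ell<s<t$. We realize it as a task from $s$ to $t$ in one of two ways.

- In the *linear* realization, edge $\{v,v+1\}$ has capacity $v$ and the demand is $s-\ell$. The rectangle is $(s,t)\times(\ell,s)$.
- In the *exponential* realization, the capacity is $4^v$ and the demand is $4^s-4^\ell$. All tasks are then large.

In both cases, hooks $(\ell,s,t)$ and $(\ell',s',t')$ with $s\le s'$ overlap if and only if
$$s'<t\quad\text{and}\quad\ell'<s. \tag{2}$$

Fix integers $k\ge1$ and $q\ge2$. Let $\Sigma:=\{0,\dots,q-1\}$, $N:=q^k$ and $K:=3k$. We arrange hooks in *slots* $1,\dots,6k$. The slots form three *rails*, namely $[1,2k]$, $[2k+1,4k]$ and $[4k+1,6k]$. Each rail will carry one word of $\Sigma^k$.

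We match the slots in pairs as follows, and write $\bar\imath$ for the partner of slot $i$. The smaller slot of a pair is *forward* and the larger is *backward*.

| Forward slots $i$ | Partner $\bar\imath$ | Rails joined |
|---|---|---|
| $1\le i\le k$ | $6k+1-i$ | first and third |
| $k<i\le2k$ | $4k+1-i$ | first and second |
| $3k<i\le4k$ | $8k+1-i$ | second and third |

Two slots are *linked* if they are partners or are consecutive on a rail. Links do not cross: there are no links $\{i_1,i_3\}$ and $\{i_2,i_4\}$ with $i_1<i_2<i_3<i_4$.

Index the digits of a word $\omega\in\Sigma^k$ modulo $k$. Let $\pi_i(\omega)\in[0,N-1]$ be the number with base-$q$ digits $\omega_i,\omega_{i+1},\dots,\omega_{i+k-1}$, the most significant first. Put $s_i(\omega):=iN+\pi_i(\omega)$.

- A forward slot $i$ contains, for each word $\omega\in\Sigma^k$ and each *guess* $\gamma\in\Sigma$, the hook
$$\big(s_{i-1}(\omega),\ \ s_i(\omega),\ \ \bar\imath N+\gamma N/q\big).$$
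For $i=1$ the first entry is replaced by $N-1$.
- A backward slot $i$ contains, for each word $\omega\in\Sigma^k$, the hook
$$\big(\bar\imath N-1,\ \ s_i(\omega),\ \ s_{i+1}(\omega)\big).$$
The last entry is replaced by $(3k+2)N$ for $i=3k$, and by $(6k+1)N$ for $i=6k$.

Call this family $\mathcal H(k,q)$. It has $3k(q+1)q^k$ hooks, and this number also bounds all coordinates. Every hook of slot $i$ satisfies $\ell<iN\le s<(i+1)N\le t$. By (2), an independent set contains at most one hook from each slot.

**Lemma 5.** *Take a hook with word $\omega$ in slot $i$ and a hook with word $\omega'$ in slot $j>i$. If the slots are not linked, the hooks are disjoint. If they are linked, the hooks are disjoint if and only if*

*(a) $\pi_i(\omega)\le\pi_i(\omega')$, when they are consecutive on a rail and $j$ is forward;*

*(b) $\pi_j(\omega)\le\pi_j(\omega')$, when they are consecutive on a rail and $j$ is backward;*

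*(c) $\gamma\le\omega'_j$, when they are partners and $\gamma$ is the guess of the first hook.*

*Proof.* Let the hooks be $(\ell,s,t)$ and $(\ell',s',t')$. Denote by $i^-$ and $i^+$ the smallest and largest among $i$ and the slots linked to it. By construction, $t\le(i^++1)N$ and $\ell'\ge j^-N-1$. If the hooks overlap, (2) gives $j\le i^+$ and $j^-\le i$. If the slots were not linked, both inequalities would be strict, and the links $\{j^-,j\}$ and $\{i,i^+\}$ would cross.

In case (a), either $i=3k$, or $i$ is forward with $\bar\imath\ge i+2$. So $t\ge(i+2)N>s'$. The hooks are thus disjoint exactly when $\ell'=s_i(\omega')$ is at least $s=s_i(\omega)$.

In case (b), $i$ is backward and different from $3k$ and $6k$. Also $\ell'\le iN-1<s$. The hooks are disjoint exactly when $t=s_j(\omega)$ is at most $s'=s_j(\omega')$.

In case (c), $\ell'=iN-1<s$. The hooks are disjoint exactly when $\gamma N/q\le\pi_j(\omega')$, and the leading digit of $\pi_j(\omega')$ is $\omega'_j$. ∎

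View $a\in\Sigma^K$ as three words of length $k$, one for each rail. Let $I_a$ contain from each slot the hook with the word of its rail. In a forward slot $i$, we take as the guess the digit with index $\bar\imath$ of the partner's word. All conditions of Lemma 5 hold with equality, so $I_a$ is independent. Since each $\pi_i$ is injective, the sets $I_a$ are the only sets with one hook per slot and equality on all links.

The key property is the following. *For any two of the $K$ positions there is a slot whose hook in $I_a$ records the digits of $a$ at both positions, for every $a$.* For positions in the same word, any slot of that rail will do. Two different rails are joined by $k$ pairs whose backward slots are consecutive. Their forward slots record all digits of the earlier word, and between them they guess every digit of the later word.

From now on we identify $a$ with the $K$-element subset $\{(\alpha,a_\alpha):1\le\alpha\le K\}$ of $V:=\{1,\dots,K\}\times\Sigma$.

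**Lemma 6.** *Let $U:=2052k^4N+1$. For every $G\subseteq V$ there are weights $w^G\ge0$ on $\mathcal H(k,q)$ such that $w^G(I)\le U$ for all independent sets $I$, and*
$$U-w^G(I_a)=(|G\cap a|-1)^2\qquad\text{for all }a\in\Sigma^K.$$

*Proof.* We first find weights that single out the sets $I_a$. For each link $e$, the condition in Lemma 5 has the form $\phi_e(T)\le\psi_e(T')$. Here $T$ lies in the smaller slot, $T'$ lies in the larger one, and both functions take integer values in $[0,N-1]$. For a hook $T$ define
$$\kappa(T):=19kN+\sum_e\phi_e(T)-\sum_e\psi_e(T).$$
The two sums range over the links in which the slot of $T$ is the smaller and the larger end, respectively. A slot has at most three links, so $1\le\kappa(T)\le(19k+3)N$.

Let $\Lambda:=114k^2N$. If an independent set $I$ misses a slot, then $\kappa(I)\le(6k-1)(19k+3)N<\Lambda$. Otherwise $\kappa(I)$ equals $\Lambda$ minus the sum of the nonnegative differences $\psi_e-\phi_e$. Hence $\kappa(I_a)=\Lambda$ for all $a$, and $\kappa(I)\le\Lambda-1$ for all other independent sets.

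Let $z_\alpha$ be 1 if $(\alpha,a_\alpha)\in G$ and 0 otherwise. Then
$$1-(|G\cap a|-1)^2=\sum_\alpha z_\alpha-2\sum_{\alpha<\beta}z_\alpha z_\beta. \tag{3}$$
Assign each term on the right to one slot that records the digits it depends on. Let $\mu(T)$ be the sum of the terms assigned to the slot of $T$, evaluated on the word and the guess of $T$. Then $\mu(I_a)$ equals (3). The absolute values of the coefficients sum to $K^2$, so $|\mu(I)|\le K^2$ for every independent set $I$.

Set $w^G:=2K^2\kappa+\mu$, which is nonnegative. Since $U=2K^2\Lambda+1$, the claimed identity holds. Every independent set other than the $I_a$ has weight at most $2K^2(\Lambda-1)+K^2<U$. ∎

## 4 A Lower Bound for Linear Formulations

We will apply Lemma 1 to $h$ disjoint copies of $\mathcal H(k,q)$. Let $\eta:=1/(96K)$. The relevant matrix $M$ has a row for each pair $(c,G)$ with $1\le c\le h$ and $G\subseteq V$. It has a column for each tuple $\mathbf a=(a^1,\dots,a^h)$ of elements of $\Sigma^K$. Its entries are
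$$M\big((c,G),\mathbf a\big):=(|G\cap a^c|-1)^2+\eta .$$

### 4.1 Bounding the Nonnegative Rank

Define
$$\tau:=\frac1{hq^K},\qquad\theta:=\lceil24K\ln(2/\tau)\rceil,\qquad\rho:=\Big(\frac{K\theta}q\Big)^K,$$
and assume in this subsection that $q\ge4\theta$.

Let $G$ contain each element of $V$ independently with probability $1/K$. Then $G$ misses a given $a$ with probability $(1-1/K)^K\ge1/4$. It meets a given nonempty set of size at most $K$ in exactly one element with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{3K}$. We test matrices against the function
$$\xi_a(G):=\begin{cases}1&\text{if }|G\cap a|=0,\\-12K&\text{if }|G\cap a|=1,\\0&\text{otherwise.}\end{cases}$$

The next lemma says that a nonnegative function of $G$ can correlate noticeably with $\xi_a$ for very few $a$.

**Lemma 7.** *Let $F:2^V\to[0,1]$, $\nu:=\mathbb E[F(G)]$ and $Y(a):=\mathbb E[F(G)\xi_a(G)]-\tau$. Then $Y(a)\le\nu$ for all $a$. For uniformly random $a\in\Sigma^K$,*
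$$\Pr[Y(a)>0]\le\rho\qquad\text{and}\qquad\Pr[Y(a)>-\nu]\le1/4 .$$

*Proof.* The first claim follows from $\xi_a\le1$.

Let $\mathcal S\subseteq\Sigma^K$ be a sunflower with $\theta$ members. Its petals are nonempty and disjoint. Let $X$ count the petals that meet $G$ in exactly one element. This is a sum of independent indicators with mean at least $\theta/(3K)$. By the Chernoff bound, the event $\mathcal E:=\{X<\theta/(6K)\}$ has probability at most $e^{-\theta/(24K)}\le\tau/2$.

Let $\Xi:=\sum_{a\in\mathcal S}\xi_a(G)$, so that always $\Xi\le\theta$. If $G$ meets the core, then $\Xi\le0$. If $G$ misses the core and $\mathcal E$ does not occur, then $\Xi\le\theta-12KX\le-\theta$. Therefore $\mathbb E[F\,\Xi]\le\theta\tau/2$, and some member of $\mathcal S$ has $Y(a)\le0$. By Lemma 2, at most $K!\,\theta^K\le\rho q^K$ elements of $\Sigma^K$ have $Y(a)>0$.

If the core is empty, the same bounds give $\mathbb E[F\cdot(\Xi+\theta)]\le2\theta\Pr[\mathcal E]\le\theta\tau$. Then some member has $Y(a)\le-\nu$. So there are no $\theta$ pairwise disjoint sets $a$ with $Y(a)>-\nu$. The orbits under adding $(1,\dots,1)$ modulo $q$ partition $\Sigma^K$ into classes of $q$ pairwise disjoint sets. Hence $\Pr[Y(a)>-\nu]\le\theta/q\le1/4$. ∎

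The last bound prevents one rank-one matrix from serving many copies, since a gain in one copy is typically cancelled by the others.

**Lemma 8.** *Let $F_1,\dots,F_h:2^V\to[0,1]$ and $\Phi(\mathbf a):=\sum_c\mathbb E[F_c(G)\xi_{a^c}(G)]$. For uniformly random $\mathbf a$ we have $\mathbb E[\max\{\Phi(\mathbf a),0\}]\le17\rho$.*

*Proof.* Let $\nu_c\le1$ and $Y_c=Y_c(a^c)$ be given by Lemma 7 for $F_c$. The variables $Y_c$ are independent, and $\Phi=\sum_cY_c+h\tau$ with $h\tau\le\rho$. Let $\mathcal A_c$ be the event $\sum_{c'\ne c}Y_{c'}>-1$. If $\sum_cY_c>0$, then every $\mathcal A_c$ occurs. Thus
$$\max\Big\{\sum_cY_c,\,0\Big\}\le\sum_c\nu_c\cdot\mathbf 1[Y_c>0]\cdot\mathbf 1[\mathcal A_c]. \tag{4}$$

Let $S:=\sum_c\nu_c$, which we may assume to be positive. We claim that $\Pr[\mathcal A_c]\le16/S$. This is trivial for $S<6$, so let $S\ge6$. Put $W_c:=\nu_c$ if $Y_c>-\nu_c$, and $W_c:=-\nu_c$ otherwise. Then $Y_c\le W_c$, $\mathbb E[W_c]\le-\nu_c/2$ and $\operatorname{Var}W_c\le\nu_c$. The sum $\sum_{c'\ne c}W_{c'}$ has mean at most $-(S-1)/2\le-1-S/4$ and variance at most $S$. Chebyshev's inequality gives the claim.

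As $\mathcal A_c$ is independent of $Y_c$, the right side of (4) has expectation at most $\sum_c\nu_c\,\rho\cdot16/S=16\rho$. ∎

**Lemma 9.** $\displaystyle\operatorname{rk}_+M\ge\frac h{136K^2}\Big(\frac q{K\theta}\Big)^K.$

*Proof.* For a matrix $A$ of the same shape as $M$, define the linear functional
$$\mathcal L(A):=\mathbb E_{\mathbf a}\sum_{c=1}^h\mathbb E_G\big[A((c,G),\mathbf a)\,\xi_{a^c}(G)\big].$$
We have $\mathcal L(M)\ge h(1/4-12K\eta)=h/8$.

Consider a term $A$ in a decomposition of $M$ into nonnegative rank-one matrices. Write its entries as $F_c(G)H(\mathbf a)$ with nonnegative factors and $\max_{c,G}F_c(G)=1$. The entries of $M$ are at most $K^2$, so $H\le K^2$. By Lemma 8, $\mathcal L(A)=\mathbb E[H\Phi]\le17K^2\rho$. Hence there are at least $h/(136K^2\rho)$ terms. ∎

### 4.2 Size versus Integrality Gap

We can now prove our main result.

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $\varepsilon\in[1/n,1]$. There is a UFPP instance with at most $n$ tasks and increasing capacities such that every formulation for $P(\mathcal T)$ with integrality gap at most $1+\varepsilon$ has size at least*
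$$\frac{n}{\varepsilon^2}\cdot2^{-C\sqrt{\log n\log\log n}} .$$
*The instance can be chosen with integer capacities and demands of magnitude $O(n)$, or alternatively with only large tasks.*

*Proof.* We construct hooks with coordinates $O(n)$, so the last sentence follows from the two realizations. Let
$$L:=\ln n,\qquad k:=\big\lceil\sqrt{L/\ln L}\,\big\rceil,\qquad q:=\big\lfloor\varepsilon^{-1/(k+2)}\big\rfloor .$$
Both $k\ln L$ and $L/k$ are $O(\sqrt{L\ln L})$.

Suppose first that $q<L^3$. Then $\varepsilon^{-2}=2^{O(k\ln L)}$, and a linear bound suffices. Take the $n$ disjoint hooks $(v-1,v,v+1)$ for $1\le v\le n$. The inequalities $x_i\le1+\varepsilon$ are valid for the formulation. Their slacks at the empty set and the singletons form a matrix of rank $n$. By Lemma 1, the size is at least $n-1$.

Now let $q\ge L^3$ and $h:=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. Take $h$ copies of $\mathcal H(k,q)$, translated to consecutive disjoint ranges of coordinates. For large $n$, each copy has $3k(q+1)q^k\le q^{k+2}\le1/\varepsilon$ hooks, so there are at most $n$ in total. Since $hq^K\le n^4$, we have $\theta=O(kL)$ and thus $q\ge4\theta$. Moreover,
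$$\varepsilon U\le2053k^4/q^2\le\eta .$$

Consider a formulation with gap at most $1+\varepsilon$. For a row $(c,G)$, place the weights $w^G$ of Lemma 6 on copy $c$ and weight zero elsewhere. The integral optimum is at most $U$, so $w\cdot x\le U+\eta$ is valid for the formulation. For a column $\mathbf a$, take the independent set that consists of $I_{a^c}$ in each copy $c$. By Lemma 6, the matrix of slacks is exactly $M$. By Lemmas 1 and 9, the size $R$ satisfies
$$R+1\ge\frac{h\,q^K}{136K^2(K\theta)^K}.$$
The denominator is $2^{O(k\ln L)}$. For the numerator,
$$h\,q^K\ge\frac{\varepsilon n}2\cdot2^{-K}\varepsilon^{-3+6/(k+2)}\ge\frac n{\varepsilon^2}\cdot2^{-K-1}n^{-6/(k+2)} .$$
The theorem follows. ∎

An exact formulation has gap 1. Taking $\varepsilon=1/n$ shows that Theorem 1 is optimal up to a factor $2^{O(\sqrt{\log n\log\log n})}$.

## 5 Consequences for Other Formulations

### 5.1 The Relaxation of UFPP

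Intersecting $4P(\mathcal T_{\rm large})$ with the capacity constraints might cut off the faces that make it hard to describe. This does not happen in the worst case.

**Theorem 3.** *For every instance with $n$ tasks, $Q(\mathcal T)$ has an exact formulation of size $O(n^3)$. There are instances with at most $n$ tasks for which every exact formulation of $Q(\mathcal T)$ has size at least $n^3/2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* At most $2n$ capacity constraints are needed, so the upper bound follows from Theorem 1.

For the lower bound, apply Theorem 2 with $n':=\lfloor n/8\rfloor$ and $\varepsilon=1/n'$, and let $\mathcal T_0$ be the resulting hooks. Replace each hook $(\ell,s,t)$ by eight *twins*
$$(n\ell+n-1,\ \ ns+o,\ \ nt),$$
where the offsets $o\in\{0,\dots,n-1\}$ are distinct over all new hooks. Comparisons of the forms $s'<t$ and $\ell'<s$ are preserved. So twins of one hook overlap each other, and twins of different hooks overlap exactly when the originals do.

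Let $\mathcal T$ be the exponential realization of the new hooks. The linear map that adds up the coordinates of twins sends $P(\mathcal T)$ onto $P(\mathcal T_0)$. All tasks are large, so it sends $Q(\mathcal T)$ into $4P(\mathcal T_0)$.

Conversely, let $z\in P(\mathcal T_0)$. Giving each twin of hook $i$ the value $z_i/8$ yields a point of $P(\mathcal T)$. Let $x$ be four times this point, so $x\le1/2$. The tasks using edge $\{v,v+1\}$ have distinct start vertices $s\le v$ and demands below $4^s$. Their load under $x$ is below $\frac12\cdot\frac43\cdot4^v$. Hence $x\in Q(\mathcal T)$, and its image is $4z$.

Thus $P(\mathcal T_0)$ is a linear image of $Q(\mathcal T)$, and an exact formulation of $Q(\mathcal T)$ gives one of $P(\mathcal T_0)$ of the same size. ∎

The theorem concerns this particular relaxation. It does not exclude smaller relaxations of UFPP with constant integrality gap.

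### 5.2 Dynamic Programs

Read in the opposite direction, the embedding turns Theorem 2 into a lower bound for DPs.

**Theorem 4.** *There are instances with at most $n$ tasks and increasing capacities for which every oblivious DP that computes the maximum weight of an independent set for all $w\ge0$ has at least $n^3/2^{O(\sqrt{\log n\log\log n})}$ choices.*

*Proof.* Take (1) with $\lambda\ge0$, and add $x_i\le\sum_{C\text{ selects }i}\lambda_C$ for all tasks $i$. By Lemma 3, the projection to $x$ has the same maximum as $P(\mathcal T)$ for every $w\ge0$. It is a polyhedron closed under decreasing coordinates, so a point outside it can be separated by a nonnegative $w$. Hence it contains $P(\mathcal T)$. We obtain a formulation with gap 1 whose size is at most the number of choices plus $n$. Apply Theorem 2 with $\varepsilon=1/n$. ∎

*Remark.* Correa et al. [8, Section 2.1 of the arXiv version] give an oblivious recurrence with $O(n^2)$ choices for a class of rectangles that includes these instances up to reflection. By Theorem 4 it cannot be correct. In their notation, the third case in the proof of their Lemma 1 asserts that two rectangles in $H_{i,k}\cup H_{k,i}$ lie in the same one of these two regions.

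For a counterexample, let rectangle $i$ have upper right corner $(i,-i)$ and lower left corner $(l_i,-r_i)$, where for $i=1,\dots,6$ the pairs $(l_i,r_i)$ are
$$(0.9,1.1),\quad(0.5,2.1),\quad(1.5,3.1),\quad(3.9,5.5),\quad(4.9,6.5),\quad(5.9,6.1).$$
Rectangle 3 is contained in $H_{2,5}$ but not in $H_{5,2}$, and the reverse holds for rectangle 4. The six rectangles are pairwise disjoint, yet with unit weights the recurrence returns 5. The results of [8] on hitting sets and NP-hardness do not use this step.

### 5.3 Semidefinite Formulations with Small Blocks

Finally, we allow constraints of the form $X\succeq0$ for symmetric $d\times d$ matrices $X$, as in [11]. We call each of them a *block of order $d$*. Order 1 gives linear programs, and order 2 captures second-order cone programs.

We use the conic version of Lemma 1 [14]. If a polytope has an exact formulation with $R$ blocks of order $d$, then the slack of a valid inequality at a vertex can be written as $\sum_{r=1}^{R+1}\langle A_r,B_r\rangle$. All these matrices are positive semidefinite of order $d$. The $A_r$ depend only on the inequality and the $B_r$ only on the vertex. We combine sunflowers with a dimension argument similar to that of Averkov [3].

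**Theorem 5.** *Let $d=d(n)=o(\log n)$. There are instances with at most $n$ tasks and increasing capacities for which every exact formulation of $P(\mathcal T)$ with blocks of order $d$ has at least $n^{3-o(1)}$ blocks.*

*Proof.* Fix $k$ and take $\mathcal H(k,q)$ with $q:=\lfloor(n/(6k))^{1/(k+1)}\rfloor$. By Lemma 6, a formulation with $R$ blocks gives
$$(|G\cap a|-1)^2=\sum_{r=1}^{R+1}\langle A_r(G),B_r(a)\rangle .$$
Let $\theta:=\lfloor(3K)^d\ln(4q^K)\rfloor+1$. We show that $(R+1)\,K!\,(d\theta)^K\ge q^K$, and may assume $R+1\le q^K$. Choose $G$ at random as in Section 4.1. Each $a$ has an index $r=r(a)$ with
$$\Pr\big[G\cap a=\emptyset\text{ and }\langle A_r(G),B_r(a)\rangle>0\big]\ge\frac1{4q^K}. \tag{5}$$

Suppose that a sunflower with $d\theta+1$ members has a common index $r$. Among any members there are at most $d$ whose matrices $B_r$ have column spaces that together span those of all of them. Remove such a group, and repeat with the remaining members until $\theta$ groups are removed. Some member $a$ remains. The column space of $B_r(a)$ lies in the span belonging to each group.

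Call a group *hit* if $G$ meets each of its petals in exactly one element. The groups are hit independently, each with probability at least $(3K)^{-d}$. Suppose that $G$ misses $a$, and hence the core, and that some group is hit. Every member $a'$ of that group has $|G\cap a'|=1$, so $A_r(G)B_r(a')=0$. It follows that $A_r(G)B_r(a)=0$. The probability in (5) is therefore at most $\exp(-\theta(3K)^{-d})<1/(4q^K)$, a contradiction.

By Lemma 2, each index is used by at most $K!\,(d\theta)^K$ elements $a$, which proves the claimed inequality. For fixed $k$ we have $d\theta=n^{o(1)}$, so $R\ge n^{3k/(k+1)-o(1)}$. As $k$ is arbitrary, the theorem follows. ∎
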